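# Rigidity of a Single ε-Subdifferential on the Real Line and Attouch–Wets Convergence in Normed Spaces

Claude

*Autonomous unpublished manuscript*

We prove that two proper, lower semicontinuous, convex functions on the real line which have the same ε-subdifferential for one ε > 0 differ by a constant. The same statement follows in every Hausdorff locally convex space. We deduce that, in any normed space and for any fixed ε > 0, Attouch–Wets convergence of such functions is equivalent to graph-distance convergence of their ε-subdifferentials together with the usual normalization. We also answer a question of Verona and Verona.

*Keywords:* convex function, ε-subdifferential, integration, Attouch–Wets convergence, Attouch's theorem.

*2020 Mathematics Subject Classification:* 46N10, 26A51, 49J45, 52A41, 54B20.

## 1. Introduction

A proper, lower semicontinuous, convex function on a Banach space is determined up to a constant by its subdifferential [11]. Attouch's theorem [1] is the stable form of this fact: after normalization, functions converge exactly when their subdifferentials do. Attouch and Beer [2] proved it for slice convergence in every Banach space. For Attouch–Wets convergence, Attouch, Ndoutoume and Théra [3] showed that the subdifferentials converge in graph distance, and Beer and Théra [5] gave a characterization which also records the values of the functions.

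Verona and Verona [13] removed completeness from these results by using ε-subdifferentials. Their characterizations require every ε > 0, and the one for Attouch–Wets convergence again records the values. They also showed that Attouch–Wets convergence implies graph-distance convergence of the sets $\partial_\varepsilon f_k$ for each ε > 0 [13, Theorem 4.4], but gave no converse. We prove that the converse holds under the usual normalization, and that one value of ε, however large, is enough (Theorem 4.3). In finite dimensions this is Attouch's theorem with $\partial f$ replaced by a single $\partial_\varepsilon f$. A different replacement, by the slope, is studied in [7]. We also show that the question asked after [13, Theorem 4.3] has a positive answer exactly in finite-dimensional spaces.

The main point is a uniqueness theorem: the single set $\partial_\varepsilon f$ determines $f$ up to a constant (Theorems 3.8 and 3.9). The integration results of [12], [10] and [6] use arbitrarily small values of ε, so that the errors along a chain of points can be made negligible. This is impossible when ε is fixed.

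The difficulty lies on the real line. There the boundary of $\partial_\varepsilon f$ consists of at most two curves, and equality of these curves is a system of functional equations with shifted arguments. At $f(x)=x^2/2$, every smooth perturbation of period $\sqrt{2\varepsilon}$ solves the linearized system, and on bounded sets the system has nontrivial solutions to every finite order (Example 4.5). Our argument is therefore global. Two essentially different solutions would enclose, between the graphs of their derivatives, an infinite chain of regions of equal area. A logarithmic integral telescopes along the chain, while its flux inside each region has a strict sign. This forces the regions to be too thin to exist. The entropy–flux identities for scalar conservation laws [9] serve as a model, although no result about them is used.

## 2. Notation and preliminary results

All spaces are real. For a Hausdorff locally convex space $X$ with dual $X^*$, let $\Gamma(X)$ be the class of proper, lower semicontinuous, convex functions on $X$. For $f\in\Gamma(X)$, with conjugate $f^*$, put
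$$d_f(x,x^*)=f(x)+f^*(x^*)-\langle x^*,x\rangle\ \ge 0,\qquad \partial_\varepsilon f=\{(x,x^*);\ d_f(x,x^*)\le\varepsilon\}.$$
The section of this set at $x$ is $\partial_\varepsilon f(x)$, and $\partial f=\partial_0f$. The infimum of $d_f(x,\cdot)$ is $0$ for $x\in\operatorname{dom}f$, and the same holds in the other variable. Hence, for ε > 0, the projections of $\partial_\varepsilon f$ are $\operatorname{dom}f$ and $\operatorname{dom}f^*$. On these domains,
$$d_f(x,y^*)+d_f(y,x^*)-d_f(x,x^*)-d_f(y,y^*)=\langle y^*-x^*,y-x\rangle. \tag{1}$$
For ε > 0, $x\in\operatorname{dom}f$ and $y\in X$ we have the classical formula [14, Theorem 2.4.11]
$$\sup\{\langle x^*,y\rangle;\ x^*\in\partial_\varepsilon f(x)\}=\inf_{t>0}\frac{f(x+ty)-f(x)+\varepsilon}{t}. \tag{2}$$

Suppose now that $X$ is normed. Products carry the maximum norm, and $B$ is the closed unit ball of the space at hand. If $\operatorname{dom}f$ and $\operatorname{dom}f^*$ contain points of norm less than $\mu$, Fenchel's duality theorem gives
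$$\begin{aligned}
\inf_y\{f(y)+\mu\|x-y\|\}&=\sup_{\|y^*\|\le\mu}\{\langle y^*,x\rangle-f^*(y^*)\},\\
\inf_{y^*}\{f^*(y^*)+\mu\|x^*-y^*\|\}&=\sup_{\|y\|\le\mu}\{\langle x^*,y\rangle-f(y)\}.
\end{aligned} \tag{3}$$

The next result is from [12]; see [13, Proposition 2.1].

**Proposition 2.1.** *Let $X$ be normed, $f\in\Gamma(X)$ and $\varepsilon,\sigma>0$. Every point of $\partial_{\varepsilon+\sigma}f$ is within distance $\sqrt\sigma$ of $\partial_\varepsilon f$.*

For nonempty sets $M,M'$ and $\rho>0$, let
$$e_\rho(M,M')=\sup\{\operatorname{dist}(z,M');\ z\in M\cap\rho B\},$$
with $\sup\emptyset=0$, and let $\operatorname{haus}_\rho(M,M')=\max\{e_\rho(M,M'),e_\rho(M',M)\}$. We write $f=\tau_{\rm AW}\text{-}\lim f_k$ if $\operatorname{haus}_\rho(\operatorname{epi}f_k,\operatorname{epi}f)\to0$ for all $\rho>0$. The same convergence for subsets of $X\times X^*$ is called *graph-distance convergence*. As in [13], a *normalizing sequence* is a sequence $(x_k,x_k^*)$ converging to some $(x,x^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$ with $f_k(x_k)\to f(x)$ and $f_k^*(x_k^*)\to f^*(x^*)$.

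## 3. Rigidity on the real line

We argue by contradiction. Until the proof of Theorem 3.8 we assume that
$$f,g\in\Gamma(\mathbb R),\qquad \varepsilon,\delta>0,\qquad S:=\partial_\varepsilon f=\partial_\delta g,$$
and that $f$ and $g$ do not differ by a constant.

Put $I=\operatorname{dom}f=\operatorname{dom}g$ and $J=\operatorname{dom}f^*=\operatorname{dom}g^*$. The functions
$$u=f-g\ \text{ on } I,\qquad v=g^*-f^*\ \text{ on } J$$
are continuous and nonconstant. In particular, neither interval is a point. Since $d_f(x,p)-d_g(x,p)=u(x)-v(p)$,
$$u(x)\le v(p)\ \text{ if }(x,p)\in\partial f,\qquad u(x)\ge v(p)\ \text{ if }(x,p)\in\partial g. \tag{4}$$

The substitution $(f,g,\varepsilon,\delta,x,p)\mapsto(g^*,f^*,\delta,\varepsilon,p,x)$ preserves our assumptions and exchanges $u$ and $v$. The words "by symmetry" refer to it.

**Lemma 3.1.** *The intervals $I,J$ are open and $\varepsilon=\delta$. There are increasing, locally bi-Lipschitz homeomorphisms $P:I\to J$ and $Q:J\to I$ such that*
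$$S=\{(x,p)\in I\times J;\ p\le P(x),\ x\le Q(p)\}.$$
*The points $(x,P(x))$ and $(Q(p),p)$ lie respectively above and below $\partial f$, and $d_f=d_g=\varepsilon$ there. Moreover,*
$$v\circ P=u,\qquad u\circ Q=v,\qquad Q(P(x))>x, \tag{5}$$
*and almost everywhere*
$$P'(x)=\frac{P(x)-f'(x)}{(f^*)'(P(x))-x},\qquad Q'(p)=\frac{Q(p)-(f^*)'(p)}{f'(Q(p))-p}. \tag{6}$$

*Proof.* For $x\in I$, the convex functions $d_f(x,\cdot)$ and $d_g(x,\cdot)$ are continuous on $J$ and have infimum $0$. Thus $\partial_\varepsilon f(x)$ is a nondegenerate interval. An interior point $p$ of $J$ is one of its endpoints if and only if $d_f(x,p)=\varepsilon$, and also if and only if $d_g(x,p)=\delta$. For such $p$ we have $v(p)=u(x)-\varepsilon+\delta$. If $y\in\partial f^*(p)$ and $y'\in\partial g^*(p)$, then (4) gives
$$u(y)\le u(x)-\varepsilon+\delta\le u(y'). \tag{7}$$

Suppose that $I$ has a largest element $b$. Then $J$ is unbounded above. For $x\in I$ with $x<b$ we have $d_f(x,p)\ge f(x)-f(b)+(b-x)p$, so the right endpoint $p$ of $\partial_\varepsilon f(x)$ is finite and interior to $J$. Both $d_f(x,\cdot)$ and $d_g(x,\cdot)$ take smaller values somewhere to the left of $p$. Hence $y,y'\in(x,b]$ in (7). Letting $x\to b$ gives $\varepsilon=\delta$. Now (7) shows that, on any interval $[x,b]$, the largest maximum point and the largest minimum point of $u$ both equal $b$. So $u$ is constant, a contradiction. By reflection and symmetry, $I$ and $J$ are open.

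It follows that $d_f(x,p)\to\infty$ as $p$ approaches either end of $J$. At a finite end this is lower semicontinuity, and at an infinite end it holds because $x$ is interior to $I$. The vertical sections of $S$ are therefore compact intervals $[p_-(x),P(x)]\subset J$. Likewise, the horizontal sections are compact intervals $[x_-(p),Q(p)]\subset I$.

A point with $d_f(x,p)=\varepsilon$ lies either above $\partial f$, and then $p=P(x)$ and $x=x_-(p)$, or below it, and then $p=p_-(x)$ and $x=Q(p)$. Thus $P,Q$ are bijections with inverses $x_-,p_-$, and $Q(P(x))>x$. If $x<y$, then either $(y,P(x))$ is not above $\partial f$, or $d_f(y,P(x))<\varepsilon$. In both cases $P(y)>P(x)$. In the same way $Q$ is increasing.

The increasing homeomorphism $T=Q\circ P$ satisfies $u\circ T=u$ and $T(x)>x$, so its orbits tend to the two ends of $I$. Hence $u$ attains its minimum and its maximum on $I$. Applying (7) at these points gives $\varepsilon=\delta$, and (5) follows.

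Finally, subtracting the equations $d_f(x,P(x))=\varepsilon=d_f(y,P(y))$ gives
$$\frac{P(y)-P(x)}{y-x}=\frac{P(x)-\sigma}{\tau-y},$$
where $\sigma$ is the slope of $f$ between $x$ and $y$, and $\tau$ is the slope of $f^*$ between $P(x)$ and $P(y)$. For $x,y$ near $x_0$, these slopes are near the compact intervals $\partial f(x_0)$ and $\partial f^*(P(x_0))$. The numerator and denominator on the right then stay between positive constants. This proves the remaining assertions for $P$, and the proof for $Q$ is the same. □

We next construct the chain of regions.

**Lemma 3.2.** *After adding a constant to $g$, we can find $A>0$, integers $m,n\ge1$, and intervals $I_j=[a_j,b_j]\subset I$, $J_j=[\alpha_j,\beta_j]\subset J$, $j\in\mathbb Z$, with $b_j<a_{j+1}$ and $\beta_j<\alpha_{j+1}$, such that:*

(a) *$u$ on $I_j$ and $v$ on $J_j$ are nondecreasing, with range $[0,A]$;*

(b) *$(a_j,\alpha_j)$ and $(b_j,\beta_j)$ belong to $\partial f\cap\partial g$;*

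(c) *$P(I_j)=J_{j+m}$ and $Q(J_j)=I_{j+n}$.*

*Proof.* An *ascent* of $u$ or $v$ is a maximal interval on which the function is nondecreasing and not constant. Distinct ascents are disjoint. Since $u\circ T=u$, the function $u$ cannot be monotone and nonconstant on an interval reaching an end of $I$. So its ascents are compact, and so are those of $v=u\circ Q$. For the same reason $u$ is not nonincreasing. Thus $f'(x)>g'(x)$ at some common point of differentiability. This inequality persists almost everywhere near $x$, so an ascent exists.

Let $[a,b]$ be an ascent of $u$. If $\partial f(a)$ and $\partial g(a)$ were disjoint, $u$ would be strictly monotone on a neighbourhood of $a$, which is impossible. The same holds at $b$. Choose common subgradients $\alpha$ at $a$ and $\beta$ at $b$. By (4), $v(\alpha)=u(a)<u(b)=v(\beta)$, so $\alpha<\beta$.

For $\alpha\le p<q\le\beta$, choose $x\in\partial g^*(p)$ and $y\in\partial f^*(q)$ in $[a,b]$. If $x\le y$, then $v(p)\le u(x)\le u(y)\le v(q)$. If $x>y$, then
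$$g^*(q)-g^*(p)\ge(q-p)x\ge(q-p)y\ge f^*(q)-f^*(p),$$
and again $v(p)\le v(q)$. Hence $[\alpha,\beta]$ lies in an ascent $[\alpha',\beta']$ of $v$.

By symmetry there are points $(a',\alpha'),(b',\beta')\in\partial f\cap\partial g$, and $u$ is nondecreasing on $[a',b']$ for any choice of them. Take $a'=a$ if $\alpha'=\alpha$, and $b'=b$ if $\beta'=\beta$. Monotonicity of $\partial f$ gives $a'\le a$ and $b\le b'$. Maximality then gives $a'=a$ and $b'=b$.

Thus each ascent of $u$ is a side of a rectangle whose other side is an ascent of $v$, and whose lower left and upper right corners lie in $\partial f\cap\partial g$. By symmetry the same is true of each ascent of $v$. Since $\partial f$ is monotone, the horizontal sides of two such rectangles are ordered in the same way as their vertical sides. The rectangles therefore define an increasing bijection between the two families of ascents. By (4) it preserves ranges.

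Add a constant to $g$ so that one ascent has range $[0,A]$. The ascents of $u$ with this range form a $T$-invariant family, which is locally finite because $u$ is locally Lipschitz. Enumerate them increasingly as $I_j$, $j\in\mathbb Z$, and let $J_j$ be the corresponding ascents of $v$. By (5), $P$ and $Q$ induce increasing bijections of the index set, that is, shifts. The shifts are positive because $P(a_j)>\alpha_j$ and $Q(\alpha_j)>a_j$. □

From now on, symmetry also exchanges $P$ with $Q$, $I_j$ with $J_j$, and $m$ with $n$. The letters $c,C$ denote positive constants depending only on $\varepsilon,A,m,n$, and $|\cdot|$ applied to a plane set denotes its area.

Let $w_j,h_j$ be the lengths of $I_j,J_j$. For $0\le s\le A$ put
$$x_j(s)=\min\{x\in I_j;\ u(x)=s\},\qquad p_j(s)=\min\{p\in J_j;\ v(p)=s\},$$
$$z_j(s)=(x_j(s),p_j(s)),\qquad \gamma_j(s)=d_f(z_j(s))=d_g(z_j(s)).$$
By (5),
$$P(x_j(s))=p_{j+m}(s),\qquad Q(p_j(s))=x_{j+n}(s). \tag{8}$$

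Let $\Omega_j$ be the part of $I_j\times J_j$ strictly below $\partial f$ and strictly above $\partial g$. By Lemma 3.2(b), almost every vertical section is $(g'(x),f'(x))$, of length $u'(x)$. Almost every horizontal section is $((f^*)'(p),(g^*)'(p))$, of length $v'(p)$. Hence, for bounded Borel $\varphi$,
$$\iint_{\Omega_j}\varphi(u(x))\,dx\,dp=\iint_{\Omega_j}\varphi(v(p))\,dx\,dp=\int_0^A\varphi(r)\,dr. \tag{9}$$
In particular, the level sets of $u$ and $v$ meet $\Omega_j$ in null sets. Define
$$\Omega_j^+(s)=\Omega_j\cap\{u<s<v\},\qquad \Omega_j^-(s)=\Omega_j\cap\{v<s<u\}.$$

**Lemma 3.3.** *We have $I_j\times J_j\subset S$, $A\le w_jh_j\le2\varepsilon$, and*
$$|\Omega_j^+(s)|=|\Omega_j^-(s)|=\gamma_j(s).$$

*Proof.* Since $\alpha_j<\beta_j<P(a_j)$ and $a_j<b_j<Q(\alpha_j)$, all four corners of $I_j\times J_j$ lie in $S$. By separate convexity of $d_f$, so does the rectangle. From (9) and (1),
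$$A=|\Omega_j|\le w_jh_j=d_f(a_j,\beta_j)+d_f(b_j,\alpha_j)\le2\varepsilon.$$

By (9), both sets $\Omega_j^\pm(s)$ have area $s-|\Omega_j\cap\{u<s,\ v<s\}|$. Write $(x_0,p_0)=z_j(s)$. Choose $y\in\partial g^*(p_0)\cap I_j$ and $q\in\partial f(x_0)\cap J_j$. By (4), $u(y)\ge s$ and $v(q)\ge s$, so $y\ge x_0$ and $q\ge p_0$. The first inequality shows that $g'\le p_0$ almost everywhere on $[a_j,x_0]$. The second, together with $\alpha_j\le p_0$, shows that $f(x)-p_0x$ attains its global minimum on that interval. Therefore
$$\gamma_j(s)=\int_{a_j}^{x_0}\max\{f'(x)-p_0,0\}\,dx=|\Omega_j\cap\{x<x_0,\ p>p_0\}|=|\Omega_j^+(s)|.\qquad\square$$

On each rectangle $I_j\times J_j$ we consider the continuous functions
$$\lambda(x,p)=\log\frac{P(x)-p}{p-Q^{-1}(x)},\qquad \nu(x,p)=\log\frac{Q(p)-x}{x-P^{-1}(p)},$$
$$\kappa(x,p)=-\frac{\partial\lambda}{\partial p}(x,p)=\frac1{P(x)-p}+\frac1{p-Q^{-1}(x)}.$$
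All the differences occurring here are positive, by Lemma 3.2(c).

Replacing $f,g$ by $f(w\,\cdot),g(w\,\cdot)$ amounts to the change of coordinates $(x,p)\mapsto(x/w,wp)$. It preserves areas and the values of $d_f,u,v,\lambda,\nu$. When working with one index $j$, we may therefore assume $w_j=1$.

**Lemma 3.4.** *Suppose that $w_j=1$. Then:*

(a) *the rectangles $I_i\times J_i$ with $|i-j|\le m+n$ lie in one square of side $C$;*

(b) *for these $i$, we have $b_i-x\ge c$ if $x\in I_i$ and $u(x)\le A/2$, and $\beta_i-p\ge c$ if $p\in J_i$ and $v(p)\le A/2$;*

(c) *$\kappa\ge c$ on $I_j\times J_j$, and $\kappa$ is $C$-Lipschitz in $x$ on the part of this rectangle where $u,v\le A/2$.*

*Proof.* For every $i$, the function $u$ is $h_i$-Lipschitz on $I_i$, and $v$ is $w_i$-Lipschitz on $J_i$. Put $(x,p)=z_i(A/2)$ and $(y,q)=z_{i+1}(A/2)$. By (8), $p<q\le P(x)$ and $x<y\le Q(p)$. Thus $(x,q),(y,p)\in S$, and (1) gives $(y-x)(q-p)\le2\varepsilon$. On the other hand,
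$$y-x\ge\frac A2\Big(\frac1{h_i}+\frac1{h_{i+1}}\Big)\ge\frac A{4\varepsilon}(w_i+w_{i+1}),\qquad q-p\ge\frac A2\Big(\frac1{w_i}+\frac1{w_{i+1}}\Big).$$
It follows that $c\le w_{i+1}/w_i\le C$, $y-x\le Cw_i$ and $q-p\le C/w_i$. Together with $h_i\le2\varepsilon/w_i$ and the Lipschitz bounds, this proves (a) and (b). The lower bound in (c) follows from (a).

Now let $(x,p)\in I_j\times J_j$ with $u(x),v(p)\le A/2$, and put $q=Q^{-1}(x)\in J_{j-n}$. Then $v(q)=u(x)$, so (b) gives
$$P(x)-p\ge\beta_j-p\ge c,\qquad p-q\ge\beta_{j-n}-q\ge c.$$
It remains to bound $P'$ and $(Q^{-1})'$ at almost every such $x$. Since $(f^*)'(P(x))\in I_{j+m}$, formula (6) gives $P'(x)\le C/(b_j-x)\le C$. The point $y=(f^*)'(q)$ lies in $I_{j-n}$, and $u(y)\le v(q)\le A/2$ by (4). Hence
$$(Q^{-1})'(x)=\frac{f'(x)-q}{x-y}\le\frac C{b_{j-n}-y}\le C.\qquad\square$$

The next three lemmas concern the quantity
$$\Phi_j(s)=\iint_{\Omega_j\cap\{u<s\}}\lambda\,dx\,dp+\iint_{\Omega_j\cap\{v<s\}}\nu\,dx\,dp.$$
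The first says that it telescopes.

**Lemma 3.5.** *For $N\ge1$ and $0\le s\le A$ we have $\big|\sum_{j=1}^N\Phi_j(s)\big|\le C$.*

*Proof.* Let $\Theta(r)=\int_r^{r+1}\log t\,dt$ for $r\ge0$. Note that $\int_r^{r+1}|\log t|\,dt\le1+r$. Put
$$G_j=\iint_{\Omega_j\cap\{u<s\}}\log\frac{P(x)-p}{u'(x)}\,dx\,dp=\int_{a_j}^{x_j(s)}u'(x)\,\Theta\Big(\frac{P(x)-f'(x)}{u'(x)}\Big)dx,$$
where the last integrand is $0$ when $u'(x)=0$. The integrals converge absolutely, and by Lemma 3.4(a),
$$|G_j|\le A+w_j(\beta_{j+m}-\alpha_j)\le C.$$

Substitute $q=P(x)$, which is legitimate because $P$ is locally bi-Lipschitz. By (5), $u'(x)=v'(q)P'(x)$. By (6), $P(x)-f'(x)=((f^*)'(q)-x)P'(x)$. Thus
$$G_j=\int_{\alpha_{j+m}}^{p_{j+m}(s)}v'(q)\,\Theta\Big(\frac{(f^*)'(q)-P^{-1}(q)}{v'(q)}\Big)dq=\iint_{\Omega_{j+m}\cap\{v<s\}}\log\frac{x-P^{-1}(p)}{v'(p)}\,dx\,dp.$$
By symmetry,
$$H_j:=\iint_{\Omega_j\cap\{v<s\}}\log\frac{Q(p)-x}{v'(p)}\,dx\,dp=\iint_{\Omega_{j+n}\cap\{u<s\}}\log\frac{p-Q^{-1}(x)}{u'(x)}\,dx\,dp,$$
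and $|H_j|\le C$. Consequently $\Phi_j(s)=(G_j-H_{j-n})+(H_j-G_{j-m})$. At most $2(m+n)$ terms survive in the sum. □

There is a second cancellation at the points $z_j(r)$.

**Lemma 3.6.** *For $N\ge1$ and $0\le r\le A/2$,*
$$\sum_{j=1}^N(\lambda+\nu)(z_j(r))\le C+C\sum_{j=1}^N\gamma_j(r).$$

*Proof.* We omit the argument $r$. By (8), $(\lambda+\nu)(z_j)=\log R_j^+-\log R_j^-$, where
$$R_j^+=(x_{j+n}-x_j)(p_{j+m}-p_j),\qquad R_j^-=(x_j-x_{j-m})(p_j-p_{j-n}).$$
By Lemma 3.4(a),(b), these numbers lie in $[c,C]$. Since $d_f(x_i,p_{i+m})=d_f(x_{i+n},p_i)=\varepsilon$ for all $i$, identity (1) gives
$$R_j^+=2\varepsilon-\gamma_j-d_f(x_{j+n},p_{j+m}),\qquad R_j^-=2\varepsilon-\gamma_j-d_f(x_{j-m},p_{j-n}).$$
Therefore $R_j^+-R_{j+m+n}^-=\gamma_{j+m+n}-\gamma_j$, and
$$\log R_j^+-\log R_{j+m+n}^-\le C\gamma_{j+m+n}.$$
Sum over $j$. Shifting the indices by $m+n$ changes the sums by at most $C$, because $|\log R_i^-|\le C$ and $0\le\gamma_i\le A$. □

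The following lemma supplies the strict sign.

**Lemma 3.7.** *For every $j$ and $0\le s\le A/2$,*
$$\int_0^s(\lambda+\nu)(z_j(r))\,dr-\Phi_j(s)\ \ge\ c\,\gamma_j(s)^{3/2}-C\int_0^s\gamma_j(r)\,dr.$$

*Proof.* Assume $w_j=1$, put $\pi(x)=p_j(u(x))$ and $(x_0,p_0)=z_j(s)$, and omit the index $j$. For almost every $(x,p)\in\Omega$ we have $u'(x)>0$, and hence $(x,\pi(x))=z(u(x))$. By (9),
$$L:=\int_0^s\lambda(z(r))\,dr-\iint_{\Omega\cap\{u<s\}}\lambda\,dx\,dp=\iint_{\Omega\cap\{u<s\}}\Big(\int_{\pi(x)}^p\kappa(x,q)\,dq\Big)dx\,dp.$$

Fix $q\in J_j$ and let $r=v(q)$. Up to null subsets of $\Omega$, the conditions $\pi(x)<q<p$ and $p<q<\pi(x)$ describe $\Omega^+(r)$ and $\Omega^-(r)$. Fubini's theorem gives $L=\int_{J_j}D(q)\,dq$, where
$$D(q)=\iint_{\Omega^+(r)\cap\{u<s\}}\kappa(x,q)\,dx\,dp-\iint_{\Omega^-(r)\cap\{u<s\}}\kappa(x,q)\,dx\,dp.$$

If $q>p_0$, then $r\ge s$. The second domain is empty, and the first equals $\Omega^+(s)\cap\{p>q\}$ up to a null set. By Lemma 3.4(c),
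$$D(q)\ge c\,|\Omega^+(s)\cap\{p>q\}|. \tag{10}$$

Now let $q<p_0$ be a point of differentiability of $f^*$ and $g^*$. Then $r<s$, and the first domain is all of $\Omega^+(r)$. Call the second domain $M$. By Lemma 3.3,
$$|\Omega^+(r)|-|M|=|\Omega^-(r)\cap\{u\ge s\}|=|\Omega^-(s)\cap\{p<q\}|.$$
If $(x,p)\in\Omega^+(r)$ and $(x',p')\in M$, then $p'<q<p$ and
$$(f^*)'(q)\le x<x'\le(g^*)'(q).$$
So $x'-x\le v'(q)$. Since $u(x),u(x'),v(q)\le A/2$, Lemma 3.4(c) gives $\kappa(x',q)\le\kappa(x,q)+Cv'(q)$. If $\gamma(r)>0$, let $\kappa_0\ge c$ be the infimum of $\kappa(x,q)$ over $(x,p)\in\Omega^+(r)$. Then $D(q)\ge\kappa_0|\Omega^+(r)|-(\kappa_0+Cv'(q))|M|$, whence
$$D(q)\ge c\,|\Omega^-(s)\cap\{p<q\}|-C\gamma(v(q))\,v'(q). \tag{11}$$
If $\gamma(r)=0$, all terms in (11) vanish.

Integrating (10) and (11) in $q$, we obtain
$$L\ge c\iint_{\Omega^+(s)\cup\Omega^-(s)}|p-p_0|\,dx\,dp-C\int_0^s\gamma(r)\,dr.$$
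By symmetry the same estimate holds for $\nu$, with $\{v<s\}$ in place of $\{u<s\}$ and $|x-x_0|$ in place of $|p-p_0|$. Passing from the normalization $h_j=1$ to $w_j=1$ changes only the constants, since $A\le w_jh_j\le2\varepsilon$.

Finally, the set where $|x-x_0|+|p-p_0|<\frac12\sqrt{\gamma(s)}$ has area $\gamma(s)/2$. Hence
$$\iint_{\Omega^+(s)}\big(|x-x_0|+|p-p_0|\big)\,dx\,dp\ge\tfrac14\gamma(s)^{3/2}.$$
Adding the estimates for $\lambda$ and $\nu$ completes the proof. □

These estimates are incompatible with the finite size of the rectangles.

**Theorem 3.8.** *Let $f,g\in\Gamma(\mathbb R)$ and $\varepsilon,\delta>0$. If $\partial_\varepsilon f=\partial_\delta g$, then $f$ and $g$ differ by a constant.*

*Proof.* Suppose not, and use the preceding notation. Put $E_N(s)=N^{-1}\sum_{j=1}^N\gamma_j(s)$. Sum the inequality of Lemma 3.7 over $j$, and apply Lemmas 3.5 and 3.6 and Jensen's inequality. This gives
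$$E_N(s)^{3/2}\le Y_N(s):=\frac CN+C\int_0^sE_N(r)\,dr,\qquad 0\le s\le A/2.$$
Thus $Y_N'\le CY_N^{2/3}$ almost everywhere, so $Y_N(s)^{1/3}\le(C/N)^{1/3}+Cs/3$. With $K=C^2/9$ we get
$$\limsup_{N\to\infty}E_N(s)\le Ks^2,\qquad 0\le s\le A/2. \tag{12}$$

Let $\theta=\min\{A/2,1/(8K)\}$. For $i\ge1$ put
$$s_i=\frac\theta i,\qquad \sigma_i=s_i-s_{i+1}=\frac{\theta}{i(i+1)}.$$
Then $2Ks_i^2\le\sigma_i/2$. Let $V_{ij}$ be the area of the rectangle with opposite corners $z_j(s_{i+1})$ and $z_j(s_i)$. This rectangle contains the part of $\Omega_j$ where both $u$ and $v$ lie in $(s_{i+1},s_i)$. By (9) and Lemma 3.3,
$$V_{ij}\ge\sigma_i-\gamma_j(s_i)-\gamma_j(s_{i+1}).$$
Also $\sqrt{V_{ij}}\ge\min\{V_{ij},\sigma_i\}/\sqrt{\sigma_i}$. For fixed $j$, the widths of these rectangles add up to at most $w_j$, and their heights to at most $h_j$. The Cauchy–Schwarz inequality therefore gives, for every $\ell$,
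$$\sum_{i=1}^\ell\frac{\sigma_i-\gamma_j(s_i)-\gamma_j(s_{i+1})}{\sqrt{\sigma_i}}\le\sum_{i=1}^\ell\sqrt{V_{ij}}\le\sqrt{w_jh_j}\le\sqrt{2\varepsilon}.$$
Average over $1\le j\le N$ and let $N\to\infty$. By (12),
$$\frac12\sum_{i=1}^\ell\sqrt{\frac{\theta}{i(i+1)}}\le\sqrt{2\varepsilon}\qquad\text{for every }\ell.$$
This contradicts the divergence of the harmonic series. □

**Theorem 3.9.** *Let $X$ be a Hausdorff locally convex space, $f,g\in\Gamma(X)$ and $\varepsilon,\delta>0$. If $\partial_\varepsilon f=\partial_\delta g$, then $f$ and $g$ differ by a constant.*

*Proof.* The domains coincide. For $x,y$ in the domain, let $\varphi(t)=f(x+t(y-x))$ and $\psi(t)=g(x+t(y-x))$. By (2), for $t\in\operatorname{dom}\varphi$, the support function of $\partial_\varepsilon\varphi(t)$ at $\pm1$ equals that of $\partial_\varepsilon f(x+t(y-x))$ at $\pm(y-x)$. The same holds for $\psi$, $g$ and $\delta$. The closed intervals $\partial_\varepsilon\varphi(t)$ and $\partial_\delta\psi(t)$ are thus equal. Theorem 3.8 gives $f(x)-g(x)=f(y)-g(y)$. □

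For exact subdifferentials on a Banach space, an inclusion already gives this conclusion. Here it does not.

**Example 3.10.** Let $f(x)=|x|$ and $g(x)=\max\{|x|,\varepsilon/2\}$. Then $g^*(p)=\frac\varepsilon2(|p|-1)$ for $|p|\le1$. For such $p$ we have $d_g\le d_f$ when $|x|\ge\varepsilon/2$, and $d_g(x,p)=\frac\varepsilon2|p|-xp\le\varepsilon$ otherwise. Thus $\partial_\varepsilon f\subset\partial_\varepsilon g$.

## 4. Attouch–Wets convergence and a single ε-subdifferential

We pass from uniqueness to convergence by the standard method of ultraproducts (see [8]). Let $\mathcal U$ be a free ultrafilter on the positive integers. In this section "almost all $k$" refers to $\mathcal U$.

Given normed spaces $X_k$, let $E$ be the space of bounded sequences $x_k\in X_k$, modulo those with $\lim_{\mathcal U}\|x_k\|=0$. Let $F$ be the space obtained in the same way from the duals $X_k^*$. The pairing $\lim_{\mathcal U}\langle x_k^*,x_k\rangle$ separates the points of both spaces. With the topology $\sigma(E,F)$, the space $E$ is Hausdorff and locally convex, and its dual is $F$. The class $\Gamma(E)$, conjugates and ε-subdifferentials refer to this duality.

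For nonempty sets $M_k$, let $[M_k]$ consist of the classes of bounded sequences with $z_k\in M_k$ for almost all $k$. A class $[z_k]$ belongs to $[M_k]$ exactly when $\lim_{\mathcal U}\operatorname{dist}(z_k,M_k)=0$. Hence $[M_k]$ is norm closed, and
$$[M_k]=[M_k']\iff\lim_{\mathcal U}\operatorname{haus}_\rho(M_k,M_k')=0\ \text{ for all }\rho>0. \tag{13}$$

We call a sequence $f_k\in\Gamma(X_k)$ *bounded* if, for some $r$, both $\operatorname{epi}f_k$ and $\operatorname{epi}f_k^*$ meet $rB$ for almost all $k$. For these $k$,
$$f_k(x)\ge-r\|x\|-r,\qquad f_k^*(x^*)\ge-r\|x^*\|-r. \tag{14}$$

**Lemma 4.1.** *If $(f_k)$ is bounded, there is $f_{\mathcal U}\in\Gamma(E)$ such that*
$$\operatorname{epi}f_{\mathcal U}=[\operatorname{epi}f_k],\qquad \operatorname{epi}(f_{\mathcal U})^*=[\operatorname{epi}f_k^*],\qquad \partial_\varepsilon f_{\mathcal U}=[\partial_\varepsilon f_k]\quad(\varepsilon>0).$$

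*Proof.* The sets $[\operatorname{epi}f_k]$ and $[\operatorname{epi}f_k^*]$ are nonempty, closed, and stable under upward translation. By (14) they are epigraphs of proper functions $\varphi$ on $E$ and $\psi$ on $F$. Fenchel's inequality passes to the limit, so $\varphi\ge\psi^*$ and $\psi\ge\varphi^*$.

Let $\xi=[x_k]$ and $t<\varphi(\xi)$. There is $\sigma>0$ such that $f_k\ge t$ on $x_k+\sigma B$ for almost all $k$. Using (14) outside these balls, we find $\mu>r$, independent of $k$, with $f_k(y)+\mu\|x_k-y\|\ge t$ for all $y$ and almost all $k$. By (3) there are $y_k^*\in\mu B$ such that
$$f_k^*(y_k^*)\le\langle y_k^*,x_k\rangle-t+1/k$$
for almost all $k$. Therefore $\psi^*(\xi)\ge t$, which proves $\varphi=\psi^*$. The second formula in (3) gives $\psi=\varphi^*$ in the same way. Put $f_{\mathcal U}=\varphi$.

If $(x_k,x_k^*)\in\partial_\varepsilon f_k$ is a bounded sequence, then $f_k(x_k)$ and $f_k^*(x_k^*)$ are bounded for almost all $k$, by (14). Passing to the limit shows that its class lies in $\partial_\varepsilon\varphi$. Conversely, by the definitions of $\varphi$ and $\psi$, a point of $\partial_\varepsilon\varphi$ has a representative with $\lim_{\mathcal U}d_{f_k}(x_k,x_k^*)\le\varepsilon$. By Proposition 2.1 it belongs to $[\partial_\varepsilon f_k]$. □

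We first obtain a stability statement which is uniform over all normed spaces.

**Theorem 4.2.** *For all $\varepsilon,r,\rho,\eta>0$ there are $R,\sigma>0$ with the following property. Let $X$ be a normed space and $f,g\in\Gamma(X)$, and suppose that $\operatorname{epi}f$ and $\operatorname{epi}f^*$ meet $rB$. If*
$$\operatorname{haus}_R(\partial_\varepsilon f,\partial_\varepsilon g)\le\sigma,$$
*then $\operatorname{haus}_\rho(\operatorname{epi}f,\operatorname{epi}(g+a))\le\eta$ for some $a\in\mathbb R$.*

*Proof.* Otherwise there are counterexamples $X_k,f_k,g_k$ with $R=k$ and $\sigma=1/k$. By (13) and Lemma 4.1,
$$[\partial_\varepsilon g_k]=[\partial_\varepsilon f_k]=\partial_\varepsilon f_{\mathcal U}\ne\emptyset.$$
Choose a bounded sequence with $(y_k,y_k^*)\in\partial_\varepsilon g_k$ for almost all $k$. For these $k$, add a constant to $g_k$ so that $g_k(y_k)=0$. Then $g_k^*(y_k^*)\le\langle y_k^*,y_k\rangle+\varepsilon$, so $(g_k)$ is bounded and $\partial_\varepsilon g_{\mathcal U}=\partial_\varepsilon f_{\mathcal U}$.

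Theorem 3.9 gives $f_{\mathcal U}=g_{\mathcal U}+a$ for some $a$. By (13), $\lim_{\mathcal U}\operatorname{haus}_\rho(\operatorname{epi}f_k,\operatorname{epi}(g_k+a))=0$, a contradiction. □

In the main result of this section, the implication from (1) to (2) is due to Verona and Verona [13].

**Theorem 4.3.** *Let $X$ be a normed space, let $f,f_k\in\Gamma(X)$, and fix $\varepsilon>0$. The following are equivalent:*

(1) $f=\tau_{\rm AW}\text{-}\lim f_k$;

(2) *$\partial_\varepsilon f_k$ converges to $\partial_\varepsilon f$ in graph distance, and a normalizing sequence exists.*

*Moreover, the graph-distance convergence in (2) holds if and only if $f=\tau_{\rm AW}\text{-}\lim(f_k+a_k)$ for some real numbers $a_k$.*

*Proof.* Attouch–Wets convergence implies slice convergence [4], which provides a normalizing sequence ([2, Theorem 3.1]; see also [13, Proposition 3.1]). So under either condition there is a normalizing sequence, with limit $(x,x^*)$, and $(f_k)$ is bounded for every $\mathcal U$.

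Let $\hat f$ be the function which Lemma 4.1 associates with the constant sequence $f$. By (13), condition (1) says that $f_{\mathcal U}=\hat f$ for every $\mathcal U$. The graph-distance convergence in (2) says that $\partial_\varepsilon f_{\mathcal U}=\partial_\varepsilon\hat f$ for every $\mathcal U$. Thus (1) implies (2).

If (2) holds, Theorem 3.9 gives $f_{\mathcal U}=\hat f+a$. Identify $x$ and $x^*$ with the classes of the constant sequences. The normalizing sequence and the lower semicontinuity of $f$ and $f^*$ give
$$f_{\mathcal U}(x)\le f(x)=\hat f(x),\qquad (f_{\mathcal U})^*(x^*)\le f^*(x^*)=(\hat f)^*(x^*).$$
Hence $a\le0$ and $-a\le0$, which proves (1).

For the last assertion, apply Theorem 4.2 with $\rho=i$ and $\eta=1/i$, $i\ge1$, and choose the constants $a_k$ diagonally. The converse follows from the first part, since adding a constant does not change $\partial_\varepsilon f_k$. □

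For nonempty closed sets in finite dimensions, convergence for all $\operatorname{haus}_\rho$ is Kuratowski–Painlevé convergence [4]. This gives the following form of Attouch's theorem.

**Corollary 4.4.** *Let $X$ be finite dimensional, $f,f_k\in\Gamma(X)$, and fix $\varepsilon>0$. Then $f_k$ epiconverges to $f$ if and only if $\partial_\varepsilon f_k$ converges to $\partial_\varepsilon f$ in the Kuratowski–Painlevé sense and a normalizing sequence exists.*

The proof of Theorem 4.2 gives no rate. With a fixed radius $R$, no Hölder rate is possible, even near a quadratic function on the line.

**Example 4.5.** Let $\varepsilon=1/2$, and fix $R\ge1$ and an integer $N\ge1$. Put
$$f_t(x)=\frac{x^2}2+\sum_{i=1}^Nt^iF_i(x),\qquad g_t=f_t^*,$$
where the $F_i$ are smooth and compactly supported. For small $t$ these functions are smooth and strongly convex, and
$$\partial_\varepsilon f_t=\{p\le P_t(x),\ x\le Q_t(p)\},\qquad \partial_\varepsilon g_t=\{p\le Q_t(x),\ x\le P_t(p)\}.$$
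By the implicit function theorem, $P_t(x)$ and $Q_t(x)$ are smooth in $(t,x)$, with $P_0(x)=Q_0(x)=x+1$.

The term $t^iF_i$ changes $f_t^*$ by $-t^iF_i+O(t^{i+1})$. Up to $O(t^{i+1})$, it therefore changes $P_t(x)$ by $t^i(F_i(x+1)-F_i(x))$, and $Q_t(x)$ by the opposite amount. So the coefficient of $t^i$ in $P_t(x)-Q_t(x)$ is
$$2\big(F_i(x+1)-F_i(x)\big)+Z_i(x),$$
where $Z_1=0$, and $Z_i$ is smooth and depends only on $F_1,\dots,F_{i-1}$.

The equation $F(x+1)-F(x)=Z(x)$ has a smooth solution for every smooth $Z$. Indeed, write $Z=Z^++Z^-$ with smooth terms whose supports are bounded below and above, respectively, and take $F(x)=\sum_{l\ge1}Z^+(x-l)-\sum_{l\ge0}Z^-(x+l)$.

Take $F_1(x)=\cos2\pi x$ on $[-R-1,R+1]$. Then choose $F_2,\dots,F_N$ successively, with cutoffs outside this interval, so that the first $N$ coefficients vanish on $[-R,R]$. We obtain
$$\operatorname{haus}_R(\partial_\varepsilon f_t,\partial_\varepsilon g_t)=O(t^{N+1}).$$
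But $f_t-g_t=2t\cos2\pi x+O(t^2)$ on $[0,1/2]$, and the functions are equi-Lipschitz on bounded sets. Hence $\inf_a\operatorname{haus}_1(\operatorname{epi}f_t,\operatorname{epi}(g_t+a))$ is at least a positive multiple of $t$ for small $t>0$.

We finish with the question of Verona and Verona. Let $\Delta_\varepsilon(f)=\{(x,f(x),x^*);\ (x,x^*)\in\partial_\varepsilon f\}$. By [13, Theorem 4.3], $f=\tau_{\rm AW}\text{-}\lim f_k$ if and only if, for each $\varepsilon>0$ and all large $\rho$,
$$\limsup_{k\to\infty}e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_k))\le\varepsilon.$$
They asked whether the right side can be replaced by $0$.

**Proposition 4.6.** *This replacement is possible if and only if the normed space $X$ is finite dimensional.*

*Proof.* Suppose that $f=\tau_{\rm AW}\text{-}\lim f_k$. By [13, Theorem 3.7(1)], $\Delta_\varepsilon$ is lower semicontinuous for the slice topology. Thus the $1$-Lipschitz functions $\operatorname{dist}(\cdot,\Delta_\varepsilon(f_k))$ tend to $0$ pointwise on $\Delta_\varepsilon(f)$. In finite dimensions bounded sets are totally bounded, so the convergence is uniform on them, as required.

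If $X$ is infinite dimensional, Mazur's construction of a basic sequence and the Hahn–Banach theorem give a biorthogonal system $(y_i,y_i^*)_{i\ge2}$ with $\|y_i\|=1$ and $\|y_i^*\|\le M$ for some $M\ge1$. Define
$$f(x)=\sup_{i\ge2}\max\{0,\ 1-i(1-\langle y_i^*,x\rangle)\}$$
if $\langle y_i^*,x\rangle\le1$ for all $i$, and $f(x)=+\infty$ otherwise. For $k\ge2$, let $f_k=f$ where $\langle y_k^*,x\rangle\le1-1/k$, and $f_k=+\infty$ elsewhere. Since $f(0)=0$,
$$(1-1/k)\operatorname{epi}f\subset\operatorname{epi}f_k\subset\operatorname{epi}f.$$
Hence $f=\tau_{\rm AW}\text{-}\lim f_k$.

Let $0<\varepsilon\le1/(2M)$ and $x=(1-(1-\varepsilon)/k)y_k$. Then $f(x)=\varepsilon$ and $\min f=0$, so $(x,\varepsilon,0)\in\Delta_\varepsilon(f)\cap B$. If $y\in\operatorname{dom}f_k$ and $\|y-x\|<\varepsilon$, then $\langle y_i^*,y\rangle\le1/2$ for all $i\ne k$, and so $f_k(y)=0$. Therefore
$$e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_k))\ge\varepsilon\qquad\text{for all }k\ge2,\ \rho\ge1.\qquad\square$$

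## References

[1] H. Attouch, Variational Convergence for Functions and Operators, Pitman, London, 1984.

[2] H. Attouch, G. Beer, On the convergence of subdifferentials of convex functions, Arch. Math. 60 (1993), 389–400.

[3] H. Attouch, J. Ndoutoume, M. Théra, Epigraphical convergence of functions and convergence of their derivatives in Banach spaces, Sém. d'Anal. Convexe Montpellier 20 (1990), 9.1–9.45.

[4] G. Beer, Topologies on Closed and Closed Convex Sets, Kluwer, Dordrecht, 1993.

[5] G. Beer, M. Théra, Attouch-Wets convergence and a differential operator for convex functions, Proc. Amer. Math. Soc. 122 (1994), 851–858.

[6] R. Correa, Y. García, A. Hantoute, Nonconvex integration using ε-subdifferentials, Optimization 67 (2018), 2205–2227.

[7] A. Daniilidis, D. Salas, S. Tapia-García, A slope generalization of Attouch theorem, arXiv:2311.10849.

[8] S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. 313 (1980), 72–104.

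[9] P. D. Lax, Hyperbolic Systems of Conservation Laws and the Mathematical Theory of Shock Waves, SIAM, Philadelphia, 1973.

[10] S. Marcellin, L. Thibault, Integration of ε-Fenchel subdifferentials and maximal cyclic monotonicity, J. Global Optim. 32 (2005), 83–91.

[11] R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970), 209–216.

[12] A. Verona, M. E. Verona, Remarks on subgradients and ε-subgradients, Set-Valued Anal. 1 (1993), 261–272.

[13] A. Verona, M. E. Verona, Epiconvergence and ε-subgradients of convex functions, J. Convex Anal. 1 (1994), 87–100.

[14] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, Singapore, 2002.
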